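# Word learning with finite memory: the price of referential uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ideal cross-situational learner can identify a word's meaning even when infinitely many meanings are inferred at every exposure. This suggests that word learning heuristics could be very weak, and less powerful learners have been conjectured to behave similarly. We show that the result depends on infinite memory. If uncertainty is always infinite, no learner that carries a finite record between exposures has a finite learning time. We then quantify the cost of finite uncertainty. Provided each incidental meaning has a fixed, independent chance of being overlooked, a learner with $S$ bits of memory facing $C$ candidates per exposure needs on the order of $C/S$ exposures. This holds for every learning mechanism and for arbitrary correlations among the meanings that situations suggest, within and across episodes. A learner that proposes and verifies coarse hypotheses attains the bound up to a constant factor. For independently inferred meanings we also bound the cost of missing targets and of whole lexicons. Weak heuristics must therefore be paid for, in proportion, with memory or with time.

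## 1. Word learning and the limits of memory

A child who hears a new word can usually think of many things it might mean, and Quine (1960) is often read as saying that there are infinitely many. Heuristics can reduce the number of candidates on each occasion. Cross-situational learning can then find the candidate that recurs across occasions (Siskind, 1996). A central question is how much of the work the second process can take over from the first.

Blythe, Smith and Smith (2016) gave a striking answer. Their ideal learner retains every meaning that has been inferred on every exposure so far. If the $m$th incidental meaning is inferred with probability $cm^{-\gamma}$, this learner succeeds in finite time for every $\gamma>0$, although infinitely many meanings are inferred on each exposure when $\gamma\le1$. They concluded that heuristics can be exceedingly weak. They left open what happens for the limited learners suggested by experiments (Medina et al., 2011; Trueswell et al., 2013), but expected that the choice of procedure would not affect whether the learning time is finite.

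Here we answer this question for all learning procedures at once. A learner may perform any computation during an exposure, and is limited only in what it carries to the next one. We find that infinite uncertainty defeats every learner that carries a finite record (Theorem 1). Our main result (Theorems 2 and 3) is the corresponding quantitative law,

$$\text{memory}\times\text{exposures}\;\asymp\;\text{referential uncertainty},$$

where $\asymp$ denotes equality up to constant factors. Given occasional lapses of attention, this law holds in every environment with that level of uncertainty. No hierarchy of meanings, similarity structure or pattern of discourse allows a learner to escape it.

## 2. What is known about learners with limited memory

Work on word learning has examined particular limited learners. These include single-hypothesis learners (Komarova and Rivin, 2001; Blythe et al., 2010), learners whose associations decay (Yurovsky and Frank, 2015; Holehouse and Blythe, 2018), and learners with a small buffer (Soh and Yang, 2021). Such analyses leave open whether another mechanism could make much better use of the same memory.

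Bounds covering all mechanisms come from the theory of data streams. Trade-offs like ours are known for detecting an element common to otherwise disjoint sets (Chakrabarti et al., 2003; Bar-Yossef et al., 2004; Jayram, 2009), for finding one biased coordinate among independent ones (Shamir, 2014; Braverman et al., 2016), and for detecting a frequent item among uniform samples (Lovett and Zhang, 2023; Braverman et al., 2024). Garg et al. (2026) give a unified treatment of several such planted problems.

These results concern backgrounds that are unstructured or chosen to be difficult. The incidental meanings of a word are highly structured, and Section 4.4 shows that structure can sometimes remove the need for memory almost entirely. The new content of Theorem 2 is that a little noise makes *every* background difficult, with each episode contributing according to its own uncertainty. The step that allows this is Lemma 2. Tools taken from earlier work are credited where they are used.

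## 3. Model of the learner and its environment

There is a target meaning, numbered $0$, and there are incidental meanings $1,2,\dots$. In episode $t$ the learner infers a set $X_t$ of incidental meanings. We put $z_t=1$ if the target is also inferred, and $z_t=0$ otherwise. An *environment* is any probability distribution for the whole sequence $(X_t,z_t)$. Each result below says which of the following assumptions it uses. The first two are those of Blythe et al. (2016).

**Assumption 1:** $z_t=1$ for all $t$.

**Assumption 2:** Each incidental meaning is inferred with probability less than one.

**Assumption 3 (lapses):** Episode $t$ *suggests* a set $Y_t$ of incidental meanings, and $X_t$ is obtained by overlooking each member of $Y_t$ with probability $\eta\in(0,\tfrac12]$. Lapses are independent of each other and of the sequence $(Y_t,z_t)$, whose distribution is arbitrary.

We call $C_t=|Y_t|$ the uncertainty of episode $t$. It may be infinite. When meanings are inferred independently with probabilities $a_m\le c<1$, Assumption 3 holds automatically with $\eta=\min(\frac12,1-c)$: let $m$ be suggested with probability $a_m/(1-\eta)$.

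The learner must not see our numbering of the meanings, since it identifies the target. A *labelling* assigns distinct positive integers $\ell_m$, called *codes*, to the meanings. In episode $t$ the learner sees the set $D_t$ of codes of all inferred meanings, and updates a *record*

$$R_t=f_t(R_{t-1},D_t,\Omega).$$

Here $R_0$ is fixed, the $f_t$ are arbitrary measurable functions, and $\Omega$ is an unlimited source of randomness independent of the environment. A *finite-record learner* keeps a finite string of any length. An *$S$-bit learner*, with $S\ge1$, has at most $2^S$ possible records. The rules $f_t$ may be designed for the environment at hand.

After $T$ episodes the learner is shown a code, and accepts or rejects it using $R_T$ and $\Omega$. The word is *learnt by time $T$ with error $\epsilon<\frac12$* if, under every labelling,

- the target's code is accepted with probability at least $1-\epsilon$, and
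- each other code is accepted with probability at most $\epsilon$.

We write $t^*_S(\epsilon)$ for the least $T$ at which some $S$-bit learner achieves this.

Requiring success under every labelling expresses the usual division of labour. Heuristics determine which meanings are inferred, and cross-situational evidence must do the rest. The ideal learner does not depend on the labelling, and meets our criterion by the learning time that Blythe et al. (2016) define.

## 4. Formal conditions for word learning with finite memory

### 4.1 Infinite uncertainty

We state the results here and prove them in the Appendices. The first does not need lapses.

**Theorem 1.** *In any environment, if a finite-record learner learns the word by time $T$ with error $\epsilon$, then*

$$\Pr[\,z_t=1\text{ and }X_t\text{ is finite, for some }t\le T\,]\;\ge\;1-2\epsilon. \tag{1}$$

*If episodes are independent and identically distributed and Assumptions 1 and 2 hold, then finite-record learners can learn the word in finite time, for every $\epsilon>0$, if and only if $\Pr[X_1\text{ is finite}]>0$.*

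No restriction is placed on correlations between meanings. For a learner with a finite record, the traditional intuition is thus correct: heuristics must sometimes reduce the candidates to a finite set.

### 4.2 A bound on every learner in every environment

Define

$$\Lambda(T)=\sum_{t=1}^T \mathbb E\left[z_t\min\left(1,\frac{S}{C_t+1}\right)\right], \tag{2}$$

with $S/\infty=0$. Each episode containing the target contributes the number of bits available per candidate, up to a maximum of one.

**Theorem 2.** *Suppose Assumption 3 holds. Suppose that after $T$ episodes, under every labelling, an $S$-bit learner accepts the target's code with probability at least $\alpha$ and each unused code with probability at most $\beta\le\alpha$. Then*

$$\left(\sqrt\alpha-\sqrt\beta\right)^2\le\frac{272}{\eta}\,\Lambda(T). \tag{3}$$

*In particular, learning with error $0.1$ requires $\Lambda(T)\ge\eta/680$.*

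While $\Lambda(T)$ is much smaller than $\eta$, the learner cannot even distinguish the target from a meaning it has never encountered. The theorem covers associative networks, approximate Bayesian learners and hypothesis testers alike, so long as their state fits in $S$ bits. We have not optimised the constants.

### 4.3 Proposing and verifying attains the bound

Consider a learner that sorts meanings at random into coarse classes and proposes the classes in a fixed order. It holds as many as its memory permits. It discards a class whenever an episode contains none of its members, and uses the freed space for new proposals. This is a version of Propose but Verify (Trueswell et al., 2013) with several coarse hypotheses in place of one precise one.

Below, $K$ denotes a sufficiently large constant depending only on $\eta$ and $\epsilon$.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold. Let $C\ge1$ and $S\ge K\ln(2C)$. There is an $S$-bit learner of this kind, depending only on $C,S,\eta,\epsilon$, that never rejects the target and has the following property. For every labelling and every realisation of $(Y_t)$, once there have been $K(1+C/S)$ episodes with $C_t\le C$, each other code is accepted with probability at most $\epsilon$.*

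**Corollary.** *Suppose Assumptions 1 and 3 hold.*

*(a) If $C\le C_t\le2C$ for all $t$, and $K\ln(2C)\le S\le C$, then whatever the correlations within and across episodes,*

$$\frac{C}{KS}\le t^*_S(\epsilon)\le\frac{KC}{S}. \tag{4}$$

*(b) Let the $Y_t$ be independent draws from any distribution, and put $\rho=\mathbb E\min(1,S/(C_1+1))$. If $\rho>0$ and $S\ge K\ln(2/\rho)$, then*

$$\frac1{K\rho}\le t^*_S(\epsilon)\le\frac{K\ln(2/\rho)}{\rho}. \tag{5}$$

As an example, let $M$ incidental meanings be inferred independently with $a_m=cm^{-\gamma}$, where $c<1$. The ideal learner's learning time stays bounded as $M\to\infty$ for every $\gamma>0$.

For limited learners, write $\mu=\mathbb EC_t$. Independence gives

$$\mathbb E\frac1{C_t+1}=\int_0^1\mathbb E\,u^{C_t}\,du\le\int_0^1e^{-\mu(1-u)}\,du\le\frac1\mu,$$

while $C_t\le2\mu$ with probability at least $\frac12$. For fixed $c$ and $\gamma<1$, Theorems 2 and 3 therefore give

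$$t^*_S(\epsilon)\asymp M^{1-\gamma}/S$$

for all $S$ between a constant multiple of $\ln M$ and $M^{1-\gamma}$. When $M=\infty$, Theorem 1 and the Borel–Cantelli lemmas show that finite-record learning is possible exactly when $\gamma>1$. The finiteness of the learning time thus depends on the procedure throughout the range $0<\gamma\le1$.

### 4.4 Correlated meanings without lapses

Assumption 3 cannot be dropped from Theorem 2. Let $A$ and $B$ be disjoint sets of $C$ meanings, and let each $X_t$ independently be $A$, $B$ or $A\cup B$ with equal probability. The target is always inferred, and each incidental meaning is inferred with probability $\frac23$.

A learner can use $\Omega$ to assign a random $b$-bit string to every code. In each episode it adds the strings of the inferred meanings modulo 2, and it stores the distinct sums it has seen. The three possible sums add up to the target's string, because each incidental meaning occurs in two of them. This learner uses $3b+2$ bits and has error at most $3(2/3)^T+4\cdot2^{-b}$, however large $C$ is. The device is that of Körner and Marton (1979). Theorem 2 shows that any fixed rate of lapses defeats all devices of this sort.

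## 5. Missing targets and whole lexicons: relaxing Assumption 1

Theorems 1 and 2 already allow the target to be missing. For independent meanings we can give a sharper bound, which also covers many words sharing one memory.

Suppose each episode independently presents word $w\in\{1,\dots,W\}$ with probability $\phi_w>0$. Its target is inferred with probability $c_w$, and each of its finitely many incidental meanings with probability $a_{wm}\in(0,c_w)$, all independently. The learner sees the word and the inferred codes. Each word has its own labelling.

**Theorem 4.** *If a learner with $S$ bits in total learns each word by time $T$ with error $\epsilon$, under every choice of labellings, then*

$$ST\;\ge\;\frac{(\frac12-\epsilon)^3}{17}\sum_{w}\frac1{\phi_w}\sum_m\frac{a_{wm}(1-a_{wm})}{(c_w-a_{wm})^2}. \tag{6}$$

For one word whose target is always inferred, the double sum is $\sum_m a_m/(1-a_m)$. The ideal learner's time is governed by its most frequent confounder, but a limited learner pays for all of them, each according to its odds of being inferred.

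Now let word frequencies follow Zipf's law, $\phi_w\propto1/w$. Suppose $c_w=c'$, $a_{wm}\le\frac12$ and $\sum_ma_{wm}=C$ for every word. Then (6) requires $ST$ to be at least a constant times

$$C\,W^2\ln W/c'^2 .$$

The cost grows quadratically with the size of the lexicon, and with the rarity of the target.

When $c_w=1$ and $a_{wm}\le1-\eta$, the bound is attained up to a constant factor. Put $C_w=\sum_ma_{wm}$, and give each word its own copy of the learner of Theorem 3, with a share of memory proportional to $C_w/\phi_w$. Each word is then learnt in time of order $S^{-1}\sum_wC_w/\phi_w$, provided $C_w\ge1$ and each share lies between $K\ln(2C_w)$ and $C_w$. We do not prove a matching upper bound for $c_w<1$.

## 6. Discussion

Our results bear on the debate between accumulating associations and testing hypotheses. Under the conditions of (4), no way of spreading $S$ bits across many weak associations improves on hypothesis testing by more than a constant factor. A greater advantage in speed must come from greater memory.

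They also give a role to the rare, highly informative exposures emphasised by Medina et al. (2011) and Gleitman and Trueswell (2020). Suppose a fraction $g$ of episodes have fewer than $S$ candidates and the rest have $C\gg S/g$. Then $\rho\approx g$. By Theorems 2 and 3, a learner that relies on the informative episodes alone is within a constant factor of the best possible.

Three limits should be noted.

1. Our criterion concerns uncertainty that the learner has no prior means of resolving. A learner can test codes one by one in a fixed order (Gold, 1967), but its learning time then depends on the target's position. An order that reliably puts the target early is itself a strong heuristic.
2. The constants in our upper and lower bounds move apart as $\eta\to0$. Section 4.4 shows that they must.
3. Theorem 4 gives each word its own labelling, so it does not cover savings from mutual exclusivity when the confounders of one word are the targets of others.

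## 7. Conclusions

Cross-situational learning under infinite uncertainty requires an infinite record. Under finite uncertainty with lapses, every learner in every environment needs a product of memory and exposures proportional to the uncertainty, and a simple hypothesis-testing learner needs no more. Heuristics can still be weak, but their value can now be stated: reducing the candidates by a given factor is worth as much, up to constants, as multiplying the learner's memory or its number of exposures by that factor.

## References

Bar-Yossef, Z., Jayram, T. S., Kumar, R., Sivakumar, D., 2004. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68, 702–732.

Blythe, R. A., Smith, K., Smith, A. D. M., 2010. Learning times for large lexicons through cross-situational learning. *Cognitive Science* 34, 620–642.

Blythe, R. A., Smith, A. D. M., Smith, K., 2016. Word learning under infinite uncertainty. *Cognition* 151, 18–27. arXiv:1412.2487.

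Braverman, M., Garg, A., Ma, T., Nguyen, H. L., Woodruff, D. P., 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.

Braverman, M., Garg, S., Woodruff, D. P., 2020. The coin problem with applications to data streams. *FOCS*.

Braverman, M., Garg, S., Li, Q., Wang, S., Woodruff, D. P., Zhang, J., 2024. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

Chakrabarti, A., Khot, S., Sun, X., 2003. Near-optimal lower bounds on the multi-party communication complexity of set disjointness. *CCC*.

Elias, P., 1975. Universal codeword sets and representations of the integers. *IEEE Trans. Inf. Theory* 21, 194–203.

Garg, S., Hastings, J., Pabbaraju, C., Sharan, V., 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Gleitman, L. R., Trueswell, J. C., 2020. Easy words: reference resolution in a malevolent referent world. *Topics in Cognitive Science* 12, 22–47.

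Gold, E. M., 1967. Language identification in the limit. *Information and Control* 10, 447–474.

Holehouse, J., Blythe, R. A., 2018. Cross-situational learning of large lexicons with finite memory. arXiv:1809.11047.

Jayram, T. S., 2009. Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*.

Kakutani, S., 1948. On equivalence of infinite product measures. *Ann. Math.* 49, 214–224.

Komarova, N., Rivin, I., 2001. Mathematics of learning. arXiv:math/0105235.

Körner, J., Marton, K., 1979. How to encode the modulo-two sum of binary sources. *IEEE Trans. Inf. Theory* 25, 219–221.

Lovett, S., Zhang, J., 2023. Streaming lower bounds and asymmetric set-disjointness. *FOCS*.

Medina, T. N., Snedeker, J., Trueswell, J. C., Gleitman, L. R., 2011. How words can and cannot be learned by observation. *PNAS* 108, 9014–9019.

Peres, Y., Sly, A., 2014. Rigidity and tolerance for perturbed lattices. arXiv:1409.4490.

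Quine, W. V. O., 1960. *Word and Object*. MIT Press.

Shamir, O., 2014. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NIPS*.

Simchowitz, M., Jamieson, K., Recht, B., 2017. The simulator: understanding adaptive sampling in the moderate-confidence regime. *COLT*.

Siskind, J. M., 1996. A computational study of cross-situational techniques for learning word-to-meaning mappings. *Cognition* 61, 39–91.

Soh, C., Yang, C., 2021. Memory constraints on cross situational word learning. *Proc. Cognitive Science Society* 43.

Trueswell, J. C., Medina, T. N., Hafri, A., Gleitman, L. R., 2013. Propose but verify: fast mapping meets cross-situational word learning. *Cognitive Psychology* 66, 126–156.

Yurovsky, D., Frank, M. C., 2015. An integrative account of constraints on cross-situational learning. *Cognition* 145, 53–62.

## Appendix A. Distances between distributions

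Let $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$ be the squared Hellinger distance, with an integral in place of the sum where necessary. Entropy $\operatorname{Ent}$, mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. We use the following standard facts.

- Total variation distance is at most $H$, and $H^2\le\min(2,\mathrm{KL})$.
- $H^2$ is jointly convex, and does not increase when the same map is applied to both distributions.
- $H^2$ is subadditive over countable products (Kakutani, 1948).
- If two joint laws give a variable the same marginal, their $H^2$ is the average of the $H^2$ between the laws conditioned on that variable.
- If the $\xi_i$ are independent, then $\sum_iI(V;\xi_i)\le I(V;(\xi_i)_i)$.

Inequalities of the following type go back to Jayram (2009). The expectation is taken under only one of the two laws, which is essential below.

**Lemma 1.** *Let $P,Q$ be the laws of two Markov chains $R_0,\dots,R_T$ on a countable set, with the same initial state and transition laws $P_t(r),Q_t(r)$. Then*

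$$H^2(P,Q)\le4\sum_{t=1}^T\mathbb E_P\,H^2\big(P_t(R_{t-1}),Q_t(R_{t-1})\big).$$

*Proof.* Let $G_t=\sum P^2/(P+Q)$, summed over histories up to time $t$, with $0/0=0$. Then $G_0=\frac12$ and

$$G_T=\frac12+\frac14\sum\frac{(P-Q)^2}{P+Q}\ge\frac12+\frac14H^2(P,Q).$$

Take a history up to time $t-1$ with probabilities $a,b$ under $P,Q$, and next-step laws $p,q$. Its contribution to $G_t-G_{t-1}$ is zero if $ab=0$. Otherwise it is

$$\sum_r\frac{(ap_r)^2}{ap_r+bq_r}-\frac{a^2}{a+b}=\Big(\frac{ab}{a+b}\Big)^2\sum_r\frac{(p_r-q_r)^2}{ap_r+bq_r}.$$

By Cauchy–Schwarz, $(\sqrt{p_r}+\sqrt{q_r})^2\le(ap_r+bq_r)(a+b)/(ab)$. The contribution is therefore at most $\frac{ab}{a+b}H^2(p,q)\le aH^2(p,q)$. Sum over histories and over $t$. ∎

## Appendix B. The case of infinite uncertainty

We prove Theorem 1 by choosing random codes such that adding the target to an infinite set almost never changes the next record. Shifting a sequence to make room for a point is an idea familiar from perturbed lattices (Peres and Sly, 2014).

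**The codes.** Fix $T$ and $\delta>0$. Choose $0=M_0<M_1<\cdots$ so that, for each $j$, the probability that some infinite $X_t$ with $t\le T$ misses the block $(M_{j-1},M_j]$ is at most $2^{-j}$. By Borel–Cantelli, almost surely each such $X_t$ meets all but finitely many blocks.

Let $u_1,u_2,\dots$ be uniform distributions on disjoint finite sets of codes. For $x\in[0,1]$ put

$$\nu(n+x)=\cos^2(\pi x/2)\,u_n+\sin^2(\pi x/2)\,u_{n+1},$$

and let $\nu_j=\nu(1+\frac12+\dots+\frac1j)$. The path $\sqrt{\nu(\cdot)}$ has speed $\pi/2$ in Euclidean norm, so

$$\sum_jH^2(\nu_j,\nu_{j+1})<\infty. \tag{7}$$

Each $u_n$ enters only finitely many $\nu_j$. We can therefore make the supports so large that $\sum_j(M_j+2)^2\max_x\nu_j(x)\le\delta$.

Give the meanings in block $j$ independent codes with law $\nu_j$. Independently draw the target's code $J$ and a foil $J'$ from $\nu_k$, where $k$ will tend to infinity. Counting $J,J'$ as extra members of block $k$, a union bound shows that all codes are distinct with probability at least $1-\delta$.

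**Inserting the target.** Fix a set $X=\{m_1<m_2<\cdots\}$ that meets every block from some point on. Let $F$ be a measurable function of a set of codes, with countably many values. We claim that

$$\Pr\big[F(\ell(X)\cup\{J\})\ne F(\ell(X))\big]\to0\quad\text{as }k\to\infty. \tag{8}$$

Put $y=(\ell_{m_1},\ell_{m_2},\dots)$. For large $k$, let $m_i$ be the first member of $X$ in block $k$, and put

$$y'=(y_1,\dots,y_{i-1},J,y_i,y_{i+1},\dots).$$

Both sequences have independent coordinates. Their coordinate laws differ once for each $j\ge k$, at the position where $y$ first has law $\nu_{j+1}$ and $y'$ still has law $\nu_j$. By (7), the total variation distance between the laws of $y$ and $y'$ tends to zero.

Regard $F$ as a function of the sequence. For any $\zeta>0$ there is a function $F_n$ of finitely many coordinates, say the first $n$, with $\Pr[F(y)\ne F_n(y)]\le\zeta$. Hence $\Pr[F(y')\ne F_n(y')]\le\zeta+o(1)$. For large $k$ we have $i>n$, so $F_n(y)=F_n(y')$. Since $\zeta$ is arbitrary, (8) follows.

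**Conclusion.** Let $E$ be the event that $X_t$ is infinite for every $t\le T$ with $z_t=1$. Condition on $\Omega$ and on a realisation of the environment in $E$. Let $R^0_t$ be the records obtained when the target is removed from every episode. They do not depend on $k$, $J$ or $J'$. Considering the first time the two runs differ, and suppressing $\Omega$,

$$\Pr[R_T\ne R_T^0]\le\sum_{t:z_t=1}\sum_r\Pr\big[R^0_{t-1}=r,\ f_t(r,\ell(X_t)\cup\{J\})\ne f_t(r,\ell(X_t))\big].$$

Each term tends to zero by (8) and is at most $\Pr[R^0_{t-1}=r]$, so the sum tends to zero.

Using the record $R_T^0$, the learner accepts $J$ and $J'$ with equal probability. After averaging over $\Omega$ and the environment, the two real acceptance probabilities therefore differ by at most $\Pr[E^c]+o(1)$. The learning criterion makes them differ by at least $1-2\epsilon-2\delta$. Letting $k\to\infty$ and then $\delta\to0$ gives (1).

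For independent, identically distributed episodes, (1) shows that $\Pr[X_1\text{ finite}]>0$ is necessary. If it holds, the learner can store the first finite set of codes it sees and intersect it with all later ones. By Assumptions 1 and 2 only the target remains after an almost surely finite time, whose law does not depend on the labelling. ∎

## Appendix C. Derivation of the main bound

The difficulty in Theorem 2 is that the old record may carry information about the current incidental meanings, which could make the target stand out. We split the lapses into two rounds. The first prevents the old record from distinguishing a new code from a familiar one. The second prevents the new record from being sensitive to many codes at once.

**Lemma 2.** *Let $\ell_1,\dots,\ell_C$ be independent and uniform on a finite set. Let $R$ take at most $2^S$ values and depend on $\ell$ in any way. Let $J$ be uniform on the same set and independent of $(R,\ell)$. Let $f(r,\cdot)$ be a function of a set of codes with at most $2^S$ values.*

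*Form $X\subseteq\{1,\dots,C\}$ by deleting each index independently with probability $\eta\le\frac12$. For fixed $R,\ell,J$, let $P$ and $Q$ be the laws, over $X$, of $f(R,\ell(X))$ and $f(R,\ell(X)\cup\{J\})$. Then*

$$\mathbb E\,H^2(P,Q)\le\frac{17S}{\eta(C+1)}.$$

*Proof.* Put $s=S\ln2$ and $\theta=1-\sqrt{1-\eta}\ge\eta/2$. Deletion at rate $\eta$ is the same as two independent rounds at rate $\theta$.

For a record $r$, a list of codes $x$ and a code $v$, let $\tilde x$ be the set of codes left after deleting entries of $x$ at rate $\theta$. Let $d(r,x,v)\in[0,\sqrt2]$ be the Hellinger distance between the laws of $f(r,\tilde x)$ and $f(r,\tilde x\cup\{v\})$. It does not depend on the order of $x$.

Let $y_1,\dots,y_C$ be the $\ell_i$ in an independent, uniformly random order. The $y_i$ are independent and uniform, and the law of $(R,y)$ is invariant under permuting them. We can take the survivors of the first round to be $y_{\le k}$, where $k\sim\mathrm{Bin}(C,1-\theta)$ is independent of everything else. By convexity,

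$$\mathbb E\,H^2(P,Q)\le\mathbb E\,d(R,y_{\le k},J)^2. \tag{9}$$

Fix $k<C$ for the next two steps.

*Step 1: a typical familiar code has little effect.* Fix $r$ and $x_1,\dots,x_{k+1}$. Let $\xi_i$ indicate that entry $i$ survives deletion at rate $\theta$, and let $V=f(r,\{x_i:\xi_i=1\})$. Write $F$ for the law of $V$, and $F_0,F_1$ for its laws given $\xi_i=0,1$. Then

$$I(V;\xi_i)\ge\theta H^2(F_0,F)+(1-\theta)H^2(F_1,F)\ge\theta(1-\theta)H^2(F_0,F_1).$$

The last inequality holds for any three points of a Euclidean space. Now $H(F_0,F_1)=d(r,x_{-i},x_i)$, where $x_{-i}$ omits entry $i$. Also $\sum_iI(V;\xi_i)\le\operatorname{Ent}(V)\le s$. Averaging over $(R,y)$ and using permutation invariance,

$$\mathbb E\,d(R,y_{\le k},y_{k+1})^2\le\frac{s}{\theta(1-\theta)(k+1)}. \tag{10}$$

*Step 2: a new code resembles a familiar one.* For $0\le j<C$ put

$$i_j=I(R;y_{j+1}\mid y_{\le j})=I(R,y_{\le j};y_{j+1})=I(R,y_{\le j};y_C).$$

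The equalities use independence and permutation invariance respectively. The last expression is nondecreasing in $j$, and the first sums to $I(R;y)\le s$. Hence $i_k\le s/(C-k)$.

Let $A$ and $B$ be the laws of $(R,y_{\le k},y_{k+1})$ and $(R,y_{\le k},J)$. Then $H^2(A,B)\le\mathrm{KL}(A\|B)=i_k$. The triangle inequality gives

$$\|d\sqrt B\|_2\le\|d\sqrt A\|_2+\sqrt2\,H(A,B).$$

Squaring, and using (10) and $4/(C-k)\le8/(C-k+1)$,

$$\mathbb E\,d(R,y_{\le k},J)^2\le\frac{2s}{\theta(1-\theta)(k+1)}+\frac{8s}{C-k+1}. \tag{11}$$

This also holds for $k=C$, since $d^2\le2\le8s$.

*Step 3: average over $k$.* For $Z\sim\mathrm{Bin}(C,p)$ we have $\mathbb E[1/(Z+1)]\le1/(p(C+1))$. Apply this to $k$ and to $C-k$. Since $(1-\theta)^2\ge\frac12$, (9) and (11) give

$$\mathbb E\,H^2(P,Q)\le\frac{s}{\theta(C+1)}\left(\frac2{(1-\theta)^2}+8\right)\le\frac{24S\ln2}{\eta(C+1)}\le\frac{17S}{\eta(C+1)}.\qquad∎$$

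**Proof of Theorem 2.** Fix integers $M,N$. Draw the codes $\ell_1,\dots,\ell_M$, the target's code $J$ and a foil $J'$ independently and uniformly from $\{1,\dots,N\}$. Give each meaning $m>M$ the code $N+m$. The learner's behaviour is defined even if codes coincide, which has probability at most $(M+2)^2/N$. Let $C_t^M=|Y_t\cap\{1,\dots,M\}|$, and define $\Lambda_M$ by (2) with $C_t^M$ in place of $C_t$.

Compare the real experiment with a *null* experiment in which the target is removed from every episode. Condition on $\Omega$, on the whole sequence $(Y_t,z_t)$, and on the lapses of meanings beyond $M$. Given the codes as well, the records form a Markov chain in each experiment, because the remaining lapses are independent across episodes. Call the null and real transition laws $P_t$ and $Q_t$. They agree when $z_t=0$.

In the null experiment, $J$ is independent of $(R_{t-1},\ell_1,\dots,\ell_M)$. So when $z_t=1$, Lemma 2 applies to $R=R_{t-1}$ and the codes of $Y_t\cap\{1,\dots,M\}$, with the inferred codes of meanings beyond $M$ absorbed into $f$. Averaging over the codes and using $H^2\le2$,

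$$\mathbb E_{\rm null}\,H^2\big(P_t(R_{t-1}),Q_t(R_{t-1})\big)\le\frac{17}{\eta}\,z_t\min\left(1,\frac S{C^M_t+1}\right).$$

Apply Lemma 1 with $P$ the null law, and average over all the conditioning. The real and null laws of $(\Omega,J,J',R_T)$ then have squared Hellinger distance at most $68\Lambda_M/\eta$.

In the null experiment $J$ and $J'$ are accepted with the same probability $p$. Let $p_1$ and $p_0$ be their real acceptance probabilities. Each of $|\sqrt{p_1}-\sqrt p|$ and $|\sqrt{p_0}-\sqrt p|$ is at most $\sqrt{68\Lambda_M/\eta}$, so

$$(\sqrt{p_1}-\sqrt{p_0})^2\le272\Lambda_M/\eta.$$

As $N\to\infty$ we have $p_1\ge\alpha-o(1)$ and $p_0\le\beta+o(1)$. Finally $\Lambda_M\to\Lambda(T)$ as $M\to\infty$, by dominated convergence. This proves (3). ∎

## Appendix D. Analysis of the hypothesis-testing learner

**Definition.** We may take $C$ to be an integer. Put

$$n=\lceil4C/(\eta^2\epsilon)\rceil,\qquad n'=\lceil n\ln(4/\epsilon)\rceil.$$

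For large enough $K$ we have $S\ge16+8\log_2(n'+1)$. Use $\Omega$ to place each code independently in class $i\ge1$ with probability $\frac1n(1-\frac1n)^{i-1}$.

The record consists of the number $p\le n'$ of classes proposed so far, initially zero, and the list $i_1<\dots<i_r\le p$ of those still *live*. Put $i_{r+1}=p+1$. The live class $i_j$ has *gap* $g=i_{j+1}-i_j$ and *cost* $2+2\log_2g$.

Proposing class $p+1$ adds 2 to the total cost. Discarding a class removes a gap or merges two gaps. It never increases the total cost, since $g+g'\le2gg'$.

At the start of each episode the learner proposes classes until $p=n'$ or another proposal would take the cost above $S/2$. It then discards every live class containing no inferred code. At test it accepts any code whose class has not been discarded, so it never rejects the target.

The numbers $p$ and $r$ fit in $S/2$ bits. The gaps fit in another $S/2$ bits, because the prefix code of Elias (1975) uses at most $1+2\log_2g$ bits for $g$.

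**Lifetimes.** Fix the labelling, the sequence $(Y_t)$ and the target's class. Call an episode *good* if $C_t\le C$. Take a snapshot in each good episode, after proposing and before discarding. Let $G_i$ be the number of snapshots in which class $i$ is live.

Suppose $i$ is not the target's class. The time at which it is proposed is determined by the contents of earlier classes and by earlier lapses. Given these, each remaining incidental meaning belongs to class $i$ independently with probability $1/n$. In each good episode from then on, the number of suggested meanings in the class is stochastically at most $Z\sim\mathrm{Bin}(C,1/n)$.

Given its contents, a class with $b$ suggested members is discarded with probability $\eta^b$, independently across episodes. Hölder's inequality over $j$ good episodes gives $\Pr[G_i>j]\le\mathbb E(1-\eta^Z)^j$. Therefore

$$\mathbb EG_i^2=\sum_{j\ge0}(2j+1)\Pr[G_i>j]\le2\,\mathbb E\,\eta^{-2Z}\le2e^{C/(n\eta^2)}\le3. \tag{12}$$

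**Total cost.** Let $p_v$ be the value of $p$ at snapshot $v$, with $p_0=0$. A live class $i$ with $p_{u-1}<i\le p_u$ has *age* $a=v-u+1$ at snapshot $v$. Since $\log_2g\le3\log_2a+g/a^3$ and $\log_2a\le a-1$, its cost is at most

$$6a+2g/a^3.$$

Sum this over all snapshots and all live classes other than the target's. The first terms contribute at most $6\sum_iG_i^2$, which has mean at most $18n'$ by (12).

For the second terms, the gaps of the classes of age $a$ at snapshot $v$ total at most $p_v-p_{v-a}$. Summed over $v\ge a$, this is at most $an'$. The second terms thus contribute at most $2n'\sum_aa^{-2}\le4n'$. The expected total is at most $22n'$.

At any snapshot with $p_v<n'$ the cost exceeds $S/2-2$. The target's class accounts for at most $2+2\log_2n'$ of it, so the others account for at least $S/4$. The expected number of such snapshots is therefore at most $88n'/S$. By Markov's inequality, with probability at least $1-\epsilon/4$ all $n'$ classes have been proposed by good episode

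$$v_0=\lceil352n'/(\epsilon S)\rceil.$$

**Error.** Fix a code $x$ other than the target's. Its class exceeds $n'$ with probability at most $e^{-n'/n}\le\epsilon/4$. It shares the target's class with probability at most $1/n\le\epsilon/4$.

Given any other class for $x$, the number of suggested meanings in that class in a good episode is stochastically at most $1+Z$. By Hölder's inequality again, the chance that the class contains an inferred code in each of the $j$ good episodes after $v_0$ is at most

$$\mathbb E(1-\eta^{1+Z})^j\le\frac{\mathbb E\,\eta^{-1-Z}}j\le\frac2{\eta j}.$$

This is at most $\epsilon/4$ for $j=\lceil8/(\eta\epsilon)\rceil$. Adding the four probabilities, $x$ is accepted with probability at most $\epsilon$ after $v_0+j\le K(1+C/S)$ good episodes. This proves Theorem 3. ∎

**Proof of the Corollary.** Both lower bounds follow from (3) with $\alpha=1-\epsilon$ and $\beta=\epsilon$. The upper bound in (a) is Theorem 3 with $2C$ in place of $C$.

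For (b), put $V=\min(1,S/(C_1+1))$. Since

$$\rho\le\frac\rho2+\int_{\rho/2}^1\Pr[V\ge v]\,dv,$$

some $v\in[\rho/2,1]$ satisfies $v\Pr[V\ge v]\ge\rho/(2\ln(2/\rho))$.

Apply Theorem 3 with $C=S/v\le2S/\rho$ and error $\epsilon/2$. Its memory condition holds after enlarging $K$. It requires $O(1/v)$ good episodes, and each episode is good with probability at least $\Pr[V\ge v]$. The expected wait is $O(\ln(2/\rho)/\rho)$. Markov's inequality, with failure probability $\epsilon/2$, gives (5). ∎

## Appendix E. The case of a whole lexicon

We compare the real environment with one in which a single incidental meaning is as frequent as the target. Similar symmetry arguments are used for bandit problems (Simchowitz et al., 2017). Inequality (13) below is the information bound of Braverman et al. (2020). Cutting the stream at the altered episodes follows Lovett and Zhang (2023) and Braverman et al. (2024).

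**Representation.** Put $\delta=\frac12-\epsilon$. Label the meanings of each word by an independent, uniformly random permutation of a fixed set of codes.

Consider a pair $e=(w,m)$, and write $a,c,\phi$ for $a_{wm},c_w,\phi_w$. When $w$ is presented, declare $e$ *open* with probability $o=\min(1,2(1-a))$. If it is not open, $m$ is inferred. If it is open at time $t$, then $m$ is inferred exactly when an independent coin $\xi_{e,t}$ equals 1, which has probability $q=\min(a,\frac12)$. This gives the correct inference probability $a$.

Let $Z$ comprise $\Omega$, the labellings, the sequence of words and all the openness indicators. In the real environment define

$$A_e(u)=\sum_{t\le u}I(R_u;\xi_{e,t}\mid R_{t-1},Z).$$

Let $\xi_t$ collect all coins at time $t$, including the one deciding whether the target is inferred. Given $Z$, these coins are independent of each other and of $R_{t-1}$, and the records form a Markov chain. Thus

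$$\sum_eI(R_u;\xi_{e,t}\mid R_{t-1},Z)\le I(R_u;\xi_t\mid R_{t-1},Z)=\operatorname{Ent}(R_u\mid R_{t-1},Z)-\operatorname{Ent}(R_u\mid R_t,Z).$$

The right side telescopes over $t$, so for every $u$,

$$\sum_eA_e(u)\le S\ln2. \tag{13}$$

**The altered environment.** Fix $e$. Independently *mark* each time at which $e$ is open with probability $\theta=(c-a)/(1-a)$. Each episode is then marked with probability $\lambda=\phi o\theta$. In the altered environment, set $\xi_{e,t}=1$ at marked times. In the real one, ignore the marks.

In the altered environment $m$ is inferred with probability $c$. By symmetry the learner then accepts $m$ and the target of $w$ with equal probability. In the real environment these probabilities differ by at least $2\delta$. The two laws of $(Z,R_T)$ therefore have total variation distance at least $\delta$. It follows that their $H^2$ is at least $\delta^2$. It also follows that $\lambda T\ge\delta$, since the environments agree when there are no marks.

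**Comparison.** Condition on $Z$ and on the marked times $t_1<\dots<t_r$, and put $t_{r+1}=T+1$. In both environments the records

$$R_0,\ R_{t_1-1},\ R_{t_2-1},\ \dots,\ R_T$$

form a Markov chain, and the first transition is the same.

Each later transition goes from time $t-1$ to time $u$, where $t=t_i$ and $u=t_{i+1}-1$. Its altered law is its real law conditioned on $\xi_{e,t}=1$. Since $H^2\le\mathrm{KL}$, the mean $H^2$ between the two, under the real law of $R_{t-1}$, is at most $I_Z(t,u)/q$. Here $I_Z(t,u)$ is $I(R_u;\xi_{e,t}\mid R_{t-1})$ evaluated at the given value of $Z$.

The quantity $I_Z(t,u)$ vanishes unless $e$ is open at $t$, in which case $t$ is marked with probability $\theta$. It does not depend on episodes after $u$. A transition ending at $u<T$ also requires a mark at $u+1$, which is an independent event of probability $\lambda$. Lemma 1, averaged over $Z$ and the marks, now gives

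$$\delta^2\le\frac{4\theta}{q}\Big(\lambda\sum_{u<T}A_e(u)+A_e(T)\Big)\le\frac{4\theta\lambda}{q}\Big(\sum_{u<T}A_e(u)+\frac T\delta A_e(T)\Big).$$

Checking the cases $a\le\frac12$ and $a>\frac12$ separately,

$$\frac{\theta\lambda}q=\frac{\phi o\theta^2}q\le\frac{4\phi(c-a)^2}{a(1-a)}.$$

Substitute this bound, divide by the coefficient, sum over $e$ and use (13):

$$\frac{\delta^2}{16}\sum_{w,m}\frac{a_{wm}(1-a_{wm})}{\phi_w(c_w-a_{wm})^2}\le\Big(1+\frac1\delta\Big)ST\ln2\le\frac{3\ln2}{2\delta}\,ST.$$

Since $24\ln2<17$, this proves Theorem 4. ∎
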